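# Common Random Numbers Reduce Stochastic to Noise-Free Optimization at Quadratic Cost on Every Bounded Convex Function Class

Claude

*Autonomous unpublished manuscript*

## Abstract

Fixing its random seed makes a simulator deterministic, but an optimizer that reuses seeds may overfit them. We show that this difficulty costs only a polynomial factor. Let the sample paths of a simulator lie in any class of $[0,1]$-valued functions that is closed under averaging. If $T$ exact evaluations suffice to maximize every member of the class to expected error $\varepsilon\le 1/2$, then $5T^2/\varepsilon^2$ evaluations with common random numbers suffice to maximize the mean to expected error $2\varepsilon$. No assumption on dimension, continuity or uniform convergence is needed. The method runs the noise-free solver, unchanged, on an average of seeds with random weights. With equal weights it can fail completely. The analysis extends to unbounded noise with bounded variance and an integrable upper envelope.

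At constant accuracy, the quadratic cost is optimal in the worst case up to a factor $\log T$. The method evaluates each seed $T$ times, and this too is necessary: on some classes, capping reuse at $0.99\,T$ raises the cost to $\exp(\Omega(T/\log T))$. For non-randomized solvers we also determine the worst-case number of seeds up to logarithmic factors.

## 1 Introduction

This paper concerns the number of simulator calls needed to solve

$$
\arg\max_{x\in X}\ \bar\theta(x),\qquad \bar\theta(x)=\mathbb E[\theta(x,s)],
$$

when the user chooses both the solution $x$ and the seed $s$. Evaluating several solutions on one seed is the technique of common random numbers (CRN).

Pearce, Poloczek and Branke [13] made the seed a decision of the optimizer. They showed that when a seed only adds a constant to the objective, the problem collapses to a deterministic one. In their ambulance benchmark they also met the opposite situation, where concentrating on a few seeds gives a worse solution. This raises a basic question. *When seeds can be reused freely, how much harder than noise-free optimization can stochastic optimization be?*

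We answer it for sample paths that lie in a *convex class*, meaning a set of functions closed under weighted averages. The functions themselves need not be convex or concave. Examples include the following.

- **Smooth simulators:** balls of a Hölder space or a reproducing kernel Hilbert space.
- **Structured profits:** the concave functions, or the submodular functions, on a given domain.
- **Policy search and tuning:** all mixtures of the reward functions of the possible environments, however discontinuous.

Suppose that a solver handles the noise-free problem with $T$ queries. The natural plan is to run it on the average of $n$ seeds. The obstacle is that one exact answer can reveal the entire sample, after which the solver may return a solution tailored to it. Rounding or perturbing the answers hides the sample, but the answers may then fit no function in the class, and the solver's guarantee is lost.

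Our remedy is to draw the *weights* of the seeds once, uniformly from the simplex. The solver then sees exact values of a single member of the class. We prove three main results.

First, random weights limit overfitting to $O(\sqrt{T/n})$ for every solver, if the simulator is bounded (Theorem 1, which also covers unbounded noise). Hence $O(T^2/\varepsilon^2)$ evaluations add at most $\varepsilon$ to the solver's error.

Second, for bounded convex classes and non-randomized solvers, the query complexity at each accuracy controls the number of seeds. If accuracy $\delta$ takes $O(\delta^{-p})$ queries, then $\varepsilon^{-\max\{2,p+1\}}$ seeds suffice up to logarithms, and this exponent is optimal in the worst case (Theorem 2 and Proposition 2).

Third, at constant accuracy some bounded convex classes need $\Omega(T^2/\log T)$ evaluations. Some need $\exp(\Omega(T/\log T))$ if each seed may be used only $\alpha T$ times, for any fixed $\alpha<1$ (Theorem 3).

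Section 2 reviews earlier work and Section 3 defines the problem. Section 4 gives the algorithm and its guarantees, and Section 5 gives the lower bounds. Section 6 compares the results with previous methods, and Section 7 concludes. Longer proofs are in the appendix.

## 2 Literature Review

Running a deterministic solver on an average of fixed seeds is known as sample-path optimization [14], as sample average approximation [10], and in policy search as PEGASUS [11]. Its usual guarantees rest on uniform convergence over $X$. Recent work removes continuity assumptions by using structure of Vapnik–Chervonenkis type [12]. Our bound depends on the number of queries instead, and it holds when uniform convergence fails.

In Bayesian optimization, Xie, Frazier and Chick [18] evaluate one or two solutions on each seed, whereas [13] allows old seeds to be revisited. Both assume a Gaussian model. For arbitrary function classes, Brukhim et al. [3] show that one query can suffice without noise while no finite number suffices with independent Gaussian noise. Duchi et al. [4] give optimal rates for convex objectives with several evaluations per sample.

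The closest techniques come from adaptive data analysis. Dwork et al. prevent overfitting by adding noise [5] or by limiting the number of bits in the answers [6]. Feldman and Steinke [7] introduced average leave-one-out stability in relative entropy. Blanc [2] built on it to show that subsampling suffices when each answer has few bits. We take the leave-one-out approach from these works. What is new here is a stability bound for answers that have unlimited precision and all come from one reweighting of the sample.

The weights are those of Rubin's Bayesian bootstrap [15], although we place no prior on the simulator. The geometric step is an elementary cone-volume inequality, closely related to those studied by Henk and Linke [8].

## 3 Problem Definition

Seed $s\in\mathbb N^+$ generates a scenario $Z_s$. The scenarios are independent with an unknown law $P$, and $\theta(x,s)=f_{Z_s}(x)$. The solution space $X$ is any measurable space, and $(z,x)\mapsto f_z(x)$ is measurable. All decision rules and suprema below are assumed measurable, and arithmetic is exact.

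The target is $\bar\theta(x)=\mathbb E f_Z(x)$, with finite supremum $\theta^*$. The *opportunity cost* of $x$ is

$$
\Delta(x)=\theta^*-\bar\theta(x).
$$

An *algorithm* evaluates $\theta$ at $N$ adaptively chosen pairs $(x,s)$ and recommends a solution $x_r$.

A *solver* queries a deterministic function $f$ at no more than $T$ adaptively chosen points and returns $x_r$. It may be randomized, and it is defined for every sequence of answers. Its *error* on $f$ is $\sup f-\mathbb E f(x_r)$.

For a convex class $F$ of functions on $X$ we compare three quantities.

- $D(\varepsilon)$ is the least $T$ for which some solver has error at most $\varepsilon$ on every $f\in F$.
- $D_0(\varepsilon)$ is the same quantity for non-randomized solvers.
- $C(\varepsilon)$ is the least $N$ for which some algorithm has $\mathbb E\Delta(x_r)\le\varepsilon$ on every simulator whose sample paths $f_z$ lie in $F$.

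A simulator may ignore its seed, so $D(\varepsilon)\le C(\varepsilon)$.

## 4 Randomly Weighted Seeds

### 4.1 The Algorithm

**Algorithm 1.** The inputs are a solver with at most $T$ queries and a number of seeds $n$.

1. Draw independent standard exponential variables $E_1,\dots,E_n$ and set $w_s=E_s/\sum_iE_i$.
2. Run the solver, answering each query $x$ with $\theta_w(x)=\sum_{s=1}^n w_s\,\theta(x,s)$.
3. Recommend the solver's output $x_r$.

The vector $w$ is uniform on the simplex. The solver receives only the weighted averages, not the weights or the individual outputs. The cost is at most $nT$ evaluations. Throughout the analysis, $n\ge2$ and

$$
h=\frac{T}{n-1}.
$$

### 4.2 Leaving One Seed Out

To measure overfitting, we compare a seed that the algorithm used with one that it did not use.

After the run, draw an index $I$ equal to $i$ with probability $w_i$, and let $P_{\rm in}$ be the law of $(x_r,Z_I)$. Let $P_{\rm out}$ be the law of $(x_r',Z)$, where $x_r'$ is the output of Algorithm 1 with $n-1$ seeds and $Z\sim P$ is independent of it.

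**Lemma 1.** *For every simulator and every solver with at most $T$ queries,*

$$
\int\Big(\sqrt{dP_{\rm in}}-\sqrt{dP_{\rm out}}\Big)^2\le 2h .
$$

The proof is in Appendix A.1. The answers confine $w$ to a polytope of dimension at least $n-1-T$. Each facet of this polytope consists of weights that give the same answers while ignoring one seed. A volume argument shows that most seeds have a large facet.

### 4.3 Algorithm Properties

As in [13], we separate an offset from the rest of the noise:

$$
f_z(x)=\bar\theta(x)+o(z)+\xi(x,z).
$$

Here $o$ is any integrable function with mean zero. It is used only in the analysis.

**Theorem 1.** *Suppose that $\mathbb E\,\xi(x,Z)^2\le\sigma^2$ and $\xi(x,z)\le R(z)$ for all $x$ and $z$, where $R\ge0$ is integrable. Suppose that the solver makes at most $T$ queries and that $\mathbb E[\sup\theta_w-\theta_w(x_r)]\le\varepsilon$. Then Algorithm 1 satisfies*

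$$
\mathbb E\Delta(x_r)\ \le\ \varepsilon+\sigma\sqrt{8h}+2\inf_{b\ge0}\big\{hb+\mathbb E(R(Z)-b)_+\big\}.
$$

The proof is in Appendix A.2. The condition on the solver holds whenever it has error at most $\varepsilon$ on a convex class containing the sample paths. If $\mathbb ER^2<\infty$, the last term is $o(\sqrt h)$ as $h\to0$. To see this, take $b=\eta/\sqrt h$ with $\eta$ small and use $\mathbb E(R-b)_+\le\mathbb E[R^2;R>b]/b$.

**Corollary 1.** *For every convex class of $[0,1]$-valued functions and every $\varepsilon\in(0,1/2]$,*

$$
D(2\varepsilon)\ \le\ C(2\varepsilon)\ \le\ \frac{5\,D(\varepsilon)^2}{\varepsilon^2}.
$$

*Proof.* Let $T=D(\varepsilon)$ be finite. If $T=0$, Theorem 1 applies with $h=0$. Otherwise take $n=1+\lceil4T/\varepsilon^2\rceil\le5T/\varepsilon^2$, so that $h\le\varepsilon^2/4$. Apply Theorem 1 with $o=0$, $\sigma=1/2$ and $R=b=1$. The bound is at most $\varepsilon+\varepsilon/\sqrt2+\varepsilon^2/2\le2\varepsilon$. ∎

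Fewer seeds suffice when coarse accuracy needs fewer queries than fine accuracy.

**Theorem 2.** *Let the sample paths lie in a convex class $F$ of $[0,1]$-valued functions. Let $\varepsilon=2^{-J}$ for an integer $J\ge1$, and suppose that*

$$
\Gamma=\max_{0\le j\le J}\ 2^{-j}\big(D_0(2^{-j})+2\big)<\infty .
$$

*Run Algorithm 1 with a solver that makes at most $D_0(\varepsilon)$ queries and has error at most $\varepsilon$ on $F$. If $n\ge250\,J^3\,\Gamma/\varepsilon^2$, then $\mathbb E\Delta(x_r)\le5\varepsilon$.*

The proof is in Appendix A.3. For example, if $D_0(\delta)=O(1/\delta)$, then $O(\varepsilon^{-2}\log^3(1/\varepsilon))$ seeds suffice. Up to the logarithm, this is the number needed to estimate the mean of a single solution.

## 5 Lower Bounds

The first result shows that the square in Corollary 1 is necessary, and that so is the amount of seed reuse in Algorithm 1.

**Theorem 3.** *For every $\varepsilon\in(0,1/8]$ there is $c>0$ with the following property. For all integers $T>m\ge1$ there is a convex class of $[0,1]$-valued functions on a countable set, with $D(\varepsilon)\le T$, such that:*

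*(a) Any algorithm that evaluates each seed at most $m$ times, and has $\mathbb E\Delta(x_r)\le1/4$ on every simulator in the class, needs*

$$
N+1\ \ge\ 2^{\,c(T-m)/\log T-4}.
$$

*(b) If $m=\lceil T/2\rceil$ and $T$ is sufficiently large, then $C(1/4)\ge cT^2/\log T$, with no restriction on seed reuse.*

The proof is in Appendix A.4. For comparison, Corollary 1 gives $C(1/4)\le320\,T^2$ on the same classes.

Next, the term $\sigma\sqrt{8h}$ in Theorem 1 is optimal up to a constant, both in evaluations and in seeds. This is a standard linear example, of the kind used in [4], adapted to seeds that can be revisited.

**Proposition 1.** *The linear functions on $X=\{\pm T^{-1/2}\}^T$ have $D_0(0)\le T$. For any algorithm using at most $N$ evaluations and $n$ seeds, some Gaussian simulator in this class, with variance $\sigma^2$ at every solution, gives*

$$
\mathbb E\Delta(x_r)\ \ge\ \frac\sigma4\max\Big\{\frac T{\sqrt N},\sqrt{\frac Tn}\Big\}.
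$$

On these simulators, for fixed $T$ and $N\to\infty$, Theorem 1 gives $(\sqrt8+o(1))\,\sigma T/\sqrt N$.

Finally, the form of $\Gamma$ in Theorem 2 cannot be improved.

**Proposition 2.** *Let $d\ge1$ be an integer, $\delta\in(0,1]$ and $0<\varepsilon\le\delta/16$. There is a convex class of $[0,1]$-valued functions with $D_0(\delta)=0$ and $D_0(0)\le d+1$ on which guaranteeing $\mathbb E\Delta(x_r)\le\varepsilon$ requires more than $d\delta/(384\varepsilon^2)$ seeds.*

Both propositions are proved in Appendix A.5.

Fix $p>0$ and consider the convex classes of $[0,1]$-valued functions with $D_0(\delta)\le2\delta^{-p}$ for all $\delta\in(0,1]$. Apply Proposition 2 once with $\delta=d=1$, and once with $\delta=16\varepsilon$ and $d=\lfloor\delta^{-p}\rfloor$. The worst-case number of seeds is therefore $\Omega(\varepsilon^{-\max\{2,p+1\}})$. Theorem 2 matches this up to a factor $O(\log^3(1/\varepsilon))$.

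## 6 Comparison with Previous Work

### 6.1 The Gaussian Process Model

In the model of [13], the noise is the sum of an offset, a bias function of variance $\sigma_b^2$, and white noise of variance $\sigma_w^2$. Condition on the target. On a finite $X$, Theorem 1 applies with $\sigma^2=\sigma_b^2+\sigma_w^2$. On a compact $X$ with continuous paths and no white noise, it applies with $\sigma=\sigma_b$.

The offset does not enter the overfitting terms. Under compound sphericity with full correlation we have $\sigma=R=0$, so only the solver's own error remains. This agrees with the single-seed case in [13].

### 6.2 Comparison with Equal Weights

Ordinary sample average approximation has no analogous guarantee.

**Proposition 3.** *For every $M$ there are a simulator with paths in a convex class of $[0,1]$-valued functions, and a two-query solver with zero error on that class, such that running the solver on the plain average of $n$ seeds gives $\Delta(x_r)\ge1-n/M$.*

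*Proof.* Let $Z$ be uniform on $\{1,\dots,M\}$. Let $X$ consist of a point $x_0$ and all subsets $B$ of $\{1,\dots,M\}$. Set $f_z(B)=\mathbf 1[z\in B]$ and $f_z(x_0)=c_z$, where $c_1,\dots,c_M\in[0,1]$ are linearly independent over the rationals. Let $F$ be the convex hull of the $f_z$.

The solver queries $x_0$. If the answer is a rational convex combination of the $c_z$, it queries the support $B$ of that combination and returns $B$ if its value is 1. In all other cases it returns the full set. Its output always has value 1, so its error is zero.

On a plain average it returns the set of sampled scenarios, whose target value is at most $n/M$. ∎

With random weights, the same solver has expected opportunity cost $O(n^{-1/2})$ for every $M$. The example also shows that Theorem 1 holds in cases where uniform convergence gives nothing.

### 6.3 Comparison with Pairwise Sampling

Independent sampling is the case $m=1$ of Theorem 3(a), and the pairwise sampling of [18] is the case $m=2$. In [13], revisiting seeds is compared with pairwise sampling over two steps. Theorem 3 compares entire runs, for every possible acquisition rule. In the worst case, pairwise sampling needs $\exp(\Omega(T/\log T))$ evaluations where unrestricted reuse needs $O(T^2)$.

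## 7 Conclusion

On bounded convex classes, common random numbers make stochastic optimization polynomially equivalent to noise-free optimization, at the price of a factor two in accuracy. A single random reweighting achieves this for every solver. At constant accuracy, the quadratic cost is nearly optimal in the worst case, and the required amount of seed reuse is sharp to first order.

The classes in Theorem 3 are artificial. They rule out a better general theorem, but particular simulators may be much cheaper. Two questions remain open: the best joint dependence of $C$ on $D$ and $\varepsilon$ for bounded classes, and whether a reduction holds under bounded variance alone, without an envelope.

## References

1. A. Andoni, R. Krauthgamer, K. Onak. Streaming algorithms via precision sampling. *FOCS*, 2011.
2. G. Blanc. Subsampling suffices for adaptive data analysis. arXiv:2302.08661, 2023.
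3. N. Brukhim, A. Pacchiano, M. Dudík, R. Schapire. On the hardness of bandit learning. *COLT*, 2025.
4. J. Duchi, M. Jordan, M. Wainwright, A. Wibisono. Optimal rates for zero-order convex optimization: the power of two function evaluations. *IEEE Transactions on Information Theory*, 2015.
5. C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Preserving statistical validity in adaptive data analysis. *STOC*, 2015.
6. C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Generalization in adaptive data analysis and holdout reuse. *NeurIPS*, 2015.
7. V. Feldman, T. Steinke. Calibrating noise to variance in adaptive data analysis. *COLT*, 2018.
8. M. Henk, E. Linke. Cone-volume measures of polytopes. *Advances in Mathematics*, 2014.
9. P. Indyk, E. Price, D. Woodruff. On the power of adaptivity in sparse recovery. *FOCS*, 2011.
10. A. Kleywegt, A. Shapiro, T. Homem-de-Mello. The sample average approximation method for stochastic discrete optimization. *SIAM Journal on Optimization*, 2002.
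11. A. Ng, M. Jordan. PEGASUS: a policy search method for large MDPs and POMDPs. *UAI*, 2000.
12. H. D. Nguyen, J. Westerhout, X. Guo. On rates of convergence for sample average approximations without smoothness. arXiv:2604.25153, 2026.
13. M. Pearce, M. Poloczek, J. Branke. Bayesian optimization allowing for common random numbers. arXiv:1910.09259, 2019.
14. S. Robinson. Analysis of sample-path optimization. *Mathematics of Operations Research*, 1996.
15. D. Rubin. The Bayesian bootstrap. *Annals of Statistics*, 1981.
16. A. Shamir. How to share a secret. *Communications of the ACM*, 1979.
17. A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
18. J. Xie, P. Frazier, S. Chick. Bayesian optimization via simulation with pairwise sampling and correlated prior beliefs. *Operations Research*, 2016.

## A Proofs of Statements

### A.1 Proof of Lemma 1

Fix the scenarios and the solver's internal randomness. By repeating a query if necessary, assume that there are exactly $T$ queries. Answer $t$ is then $\langle a_t,w\rangle$, where $a_t\in\mathbb R^n$ is a measurable function of the earlier answers.

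Let $L_0=\{w:\sum_iw_i=1\}$, and let $S\subset L_0$ be the simplex. The set of $w\in L_0$ that produce a given attainable transcript $y$ is an affine subspace $L_y$ of dimension at least $n-1-T$.

For an affine subspace $L\subset L_0$, let $\lambda_L$ be Lebesgue measure on $L$, with unit mass if $L$ is a point. Write $\nabla_L$ for the gradient within $L$. Define

$$
\lambda_{L,i}=\frac{\lambda_{L\cap\{w_i=0\}}}{|\nabla_Lw_i|}
$$

if $w_i$ is non-constant on $L$, and $\lambda_{L,i}=0$ otherwise.

The first lemma says that one measure on transcripts serves for the simplex and for all of its facets, despite the adaptivity of the queries.

**Lemma 2.** *There is a measure $\nu$ on transcripts such that, for every $i$,*

$$
\lambda_{L_0}=\int\lambda_{L_y}\,\nu(dy),\qquad \lambda_{L_0,i}\ge\int\lambda_{L_y,i}\,\nu(dy).
$$

*Proof.* Consider one query $a$ on the current subspace $L$. If $\langle a,\cdot\rangle$ is constant on $L$, give its value unit mass. Both relations then hold with equality for this step.

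Otherwise, give the answer $u$ the measure $du/|\nabla_L\langle a,\cdot\rangle|$, and let $L_u$ be the corresponding slice of $L$. The first relation is Fubini's theorem. For the second there are two cases.

- If $\nabla_L\langle a,\cdot\rangle$ and $\nabla_Lw_i$ are linearly dependent, then $w_i$ is constant on each slice, and the right side is zero.
- If they are independent, let $A$ be the area of the parallelogram that they span. By Fubini's theorem, both sides equal $A^{-1}\int\lambda_{L_u\cap\{w_i=0\}}\,du$.

These one-step measures do not depend on $i$, and they depend measurably on the earlier answers. Compose them over the $T$ queries and apply Tonelli's theorem. ∎

The next lemma is the geometric step.

**Lemma 3.** *Let $L\subset L_0$ have dimension $k$, and suppose that $K=L\cap S$ has $\lambda_L(K)>0$. Let $\bar w$ be the centroid of $K$, and let $\rho_i=\lambda_{L,i}(K)/\lambda_L(K)$. Then*

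$$
\sum_i\sqrt{\bar w_i\rho_i}\ \ge\ \sqrt{k(k+1)} .
$$

*Proof.* Assume $k\ge1$ and put $c_i=\bar w_i\rho_i$. If $\rho_i>0$, then $K\cap\{w_i=0\}$ is a facet of $K$. The pyramid over this facet with apex $\bar w$ has height $\bar w_i/|\nabla_Lw_i|$, so it occupies a fraction $c_i/k$ of $K$. Every facet arises from at least one $i$, and the pyramids cover $K$. Hence

$$
\sum_ic_i\ge k .
$$

Now fix $i$ with $\rho_i>0$, and let $G(u)$ be the fraction of $K$ on which $w_i\ge u$. Then $G(0)=1$ and $G'(0+)=-\rho_i$. By the Brunn–Minkowski inequality, $G^{1/k}$ is concave on $[0,\max_Kw_i]$. Therefore $G(u)\le(1-\rho_iu/k)_+^k$, and

$$
\bar w_i=\int_0^\infty G(u)\,du\le\frac{k}{(k+1)\rho_i}.
$$

Thus $c_i\le k/(k+1)$ for every $i$, which gives $\sqrt{c_i}\ge c_i\sqrt{(k+1)/k}$. Sum over $i$. ∎

*Proof of Lemma 1.* Keep the scenarios and the solver's randomness fixed, and let $\pi$ be the law of the transcript. By Lemma 2, given $y$, the vector $w$ is uniform on $L_y\cap S$. This set has positive $\lambda_{L_y}$-measure for $\pi$-almost every $y$. Define $\bar w_i(y)$, $\rho_i(y)$ and $k(y)$ as in Lemma 3.

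The index $I$ is marginally uniform. Given $I=i$, the transcript has law

$$
P_i(dy)=n\,\bar w_i(y)\,\pi(dy).
$$

Let $Q_i$ be the law of the transcript when $w$ is uniform on $S\cap\{w_i=0\}$. This is Algorithm 1 run without seed $i$. Under the uniform law on $S$, the density of $w_i$ at zero is $n-1$, so $\lambda_{L_0,i}(S)=(n-1)\lambda_{L_0}(S)$. Lemma 2 now gives

$$
Q_i(dy)\ \ge\ \frac{\rho_i(y)}{n-1}\,\pi(dy).
$$

By Lemma 3, and since $n-1-T\le k\le n-1$,

$$
\frac1n\sum_i\int\sqrt{dP_i\,dQ_i}\ \ge\ \int\sqrt{\frac{k(k+1)}{n(n-1)}}\,d\pi\ \ge\ \int\frac{k}{n-1}\,d\pi\ \ge\ 1-h .
$$

Consider two experiments. Both draw the scenarios, the solver's randomness and a uniform index $I$. The first then draws a transcript from $P_I$, and the second from $Q_I$. Averaging the last display shows that their Hellinger affinity is at least $1-h$.

The pair consisting of the recommendation and $Z_I$ has law $P_{\rm in}$ in the first experiment and $P_{\rm out}$ in the second. Affinity cannot decrease under a measurable map, so $\int\sqrt{dP_{\rm in}\,dP_{\rm out}}\ge1-h$. This is the claim. ∎

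### A.2 Proof of Theorem 1

We first convert Lemma 1 into a bound on expectations.

**Lemma 4.** *Suppose that $\mathbb E\zeta(x,Z)=0$ and $\zeta(x,z)\le R(z)$ for all $x$ and $z$, where $R\ge0$ is integrable. Let $v=\int\zeta^2\,dP_{\rm out}<\infty$. Then for every $b\ge0$,*

$$
\mathbb E\sum_iw_i\,\zeta(x_r,Z_i)\ \le\ \sqrt{8hv}+2hb+2\,\mathbb E(R(Z)-b)_+ .
$$

*Proof.* Let $p$ and $q$ be densities of $P_{\rm in}$ and $P_{\rm out}$ with respect to a common measure. The left side is $\int\zeta p$. Write

$$
p=q+2\sqrt q\,(\sqrt p-\sqrt q)+(\sqrt p-\sqrt q)^2 .
$$

The first term contributes zero, because $P_{\rm out}$ is a product measure. The second contributes at most $2\sqrt v\sqrt{2h}$, by Cauchy–Schwarz and Lemma 1.

For the third, use $\zeta\le b+(R-b)_+$ and $(\sqrt p-\sqrt q)^2\le p+q$. It contributes at most $2hb+\int(R-b)_+(p+q)$. The scenario has marginal law $P$ under both measures, which completes the proof. ∎

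*Proof of Theorem 1.* Fix $x\in X$. The offsets cancel, and so

$$
\bar\theta(x)-\bar\theta(x_r)=\big[\theta_w(x)-\theta_w(x_r)\big]+\sum_iw_i\,\xi(x_r,Z_i)-\sum_iw_i\,\xi(x,Z_i).
$$

The bracket has mean at most $\varepsilon$, and the last sum has mean zero. Bound the middle sum by Lemma 4, with $v\le\sigma^2$. Then take the supremum over $x$. ∎

### A.3 Proof of Theorem 2

Write $f^x$ for the function $z\mapsto f_z(x)$. Write $Pg=\mathbb Eg(Z)$ and $\|g\|_1=P|g|$. We first show that a short noise-free run forces the nearly optimal solutions to have few distinct responses to the scenario.

**Lemma 5.** *Let $\delta\in(0,1]$ and $t=D_0(\delta)<\infty$. There is a set $G$ of at most $(3/\delta)^{t+2}$ functions with values in $[0,1]$ such that every $x$ has some $g\in G$ with $\|f^x-g\|_1\le2\delta+\Delta(x)$.*

*Proof.* Run a non-randomized solver attaining $D_0(\delta)$ on $\bar\theta$. Let $x_1,\dots,x_t$ be its queries and $x_{t+1}$ its output. Put

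$$
\Phi(z)=(f_z(x_1),\dots,f_z(x_{t+1})),\qquad \bar y=\mathbb E\Phi(Z).
$$

Discard the null set of scenarios for which $\Phi(z)$ lies outside the support of $\Phi(Z)$. Let $Y$ be the convex hull of the remaining values $\Phi(z)$.

The point $\bar y$ lies in the relative interior of $Y$. Otherwise there would be an affine function that is nonnegative on $Y$, nonpositive at $\bar y$, and not identically zero on $Y\cup\{\bar y\}$. Taking expectations shows that such a function vanishes at $\bar y$ and on the support, a contradiction.

For $y\in Y$ define

$$
U_x(y)=\sup\{f(x):f\in F,\ (f(x_1),\dots,f(x_{t+1}))=y\}.
$$

Since $F$ is convex, $U_x$ is concave with values in $[0,1]$. Every $f\in F$ with values $\bar y$ produces the same run of the solver as $\bar\theta$. Hence $U_x(\bar y)\le\bar\theta(x_{t+1})+\delta\le\theta^*+\delta$.

Since $\bar y$ is in the relative interior, there is an affine function $\ell_x\ge U_x$ on $Y$ with equality at $\bar y$. The function $u_x=\ell_x\circ\Phi$ satisfies $u_x\ge f^x\ge0$ almost surely, and $Pu_x=U_x(\bar y)$. Therefore

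$$
\|u_x\|_1\le1,\qquad \|u_x-f^x\|_1\le\delta+\Delta(x).
$$

All the $u_x$ lie in the unit ball of one normed space of dimension at most $t+2$. This ball has a $\delta$-net of size at most $(3/\delta)^{t+2}$. Clipping the members of the net to $[0,1]$ does not increase their distance to any $f^x$. ∎

Next we need a maximal inequality for finite sets under random weights.

**Lemma 6.** *Let $G$ be a finite set of $[-1,1]$-valued functions. Let $\hat g\in G$ depend on $w$, the scenarios and the solver's randomness. For $0<\tau\le1/4$,*

$$
\mathbb E\sum_iw_i\big(\hat g(Z_i)-P\hat g\big)\ \le\ 2\tau\,\mathbb E\|\hat g\|_1+\frac{\ln|G|}{n\tau}.
$$

*Proof.* For a fixed $g$, put $\tilde g=g-Pg$, so that $|\tau\tilde g|\le1/2$. Then

$$
\mathbb Ee^{\tau E_1\tilde g(Z_1)}=\mathbb E\frac1{1-\tau\tilde g(Z_1)}\le1+2\tau^2P\tilde g^2\le e^{2\tau^2\|g\|_1}.
$$

Summing over $G$ and applying Jensen's inequality gives

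$$
\mathbb E\max_{g\in G}\Big[\tau\sum_iE_i\,\tilde g(Z_i)-2n\tau^2\|g\|_1\Big]\le\ln|G| .
$$

Substitute $\hat g$. The total $\sum_iE_i$ has mean $n$ and is independent of $w$, the scenarios and the solver's randomness. Dividing by $n\tau$ gives the result. ∎

*Proof of Theorem 2.* Let $r=\mathbb E\Delta(x_r)$ and $\delta_j=2^{-j}$. For $1\le j\le J$, let $g_j^x$ be a function nearest to $f^x$ in the set that Lemma 5 gives for $\delta_j$. Put $g_0^x=0$. As in the proof of Theorem 1,

$$
r\le\varepsilon+\mathbb E\sum_iw_i\big(f^{x_r}(Z_i)-Pf^{x_r}\big).
$$

We bound the last term by decomposing

$$
f^x=\sum_{j=1}^J(g_j^x-g_{j-1}^x)+(f^x-g_J^x).
$$

Increment $j$ has $L^1$ norm at most $6\delta_j+2\Delta(x)$. It ranges over a set whose log-cardinality is at most

$$
2\big(D_0(\delta_j)+2\big)\ln(3/\delta_j)\le4J\Gamma/\delta_j .
$$

Apply Lemma 6 with $\tau=\varepsilon/(16J\delta_j)$ and sum over $j$. The increments contribute at most

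$$
\frac{3\varepsilon}4+\frac r4+\frac{64J^3\Gamma}{n\varepsilon}.
$$

Let $\zeta(x,\cdot)$ be $f^x-g_J^x$ minus its mean. Then $\zeta\le2$ and $\mathbb E\zeta(x,Z)^2\le2\varepsilon+\Delta(x)$. In the notation of Lemma 4, $q\le2p+2(\sqrt p-\sqrt q)^2$. Since $0\le\Delta\le1$, it follows that $\int\Delta\,dP_{\rm out}\le2r+4h$.

By Lemma 4 with $R=b=2$, and the inequality $\sqrt{8hv}\le v/8+16h$, the remainder contributes at most

$$
\sqrt{8h(2\varepsilon+2r+4h)}+4h\ \le\ \frac\varepsilon4+\frac r4+21h .
$$

Finally $T\le\Gamma/\varepsilon$, so $h\le2\Gamma/(n\varepsilon)$. Altogether,

$$
r\le2\varepsilon+\frac r2+\frac{106J^3\Gamma}{n\varepsilon}\le\frac{5\varepsilon}2+\frac r2 ,
$$

and therefore $r\le5\varepsilon$. ∎

### A.4 Proof of Theorem 3

The class will have ordinary solutions, whose outputs look like coin flips, and auxiliary solutions, which carry information hidden by a polynomial mask as in secret sharing [16]. A noise-free solver removes the mask once. A stochastic algorithm must remove a new mask for each seed.

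We first need a way to sample from an unknown probability vector using few linear measurements. The following lemma combines precision sampling [1] with the adaptive recovery method of [9]. We include a proof for completeness.

**Lemma 7.** *Let $\mu$ be a probability vector on $M\ge2$ items, and let $0<\gamma\le1/1000$. There is a randomized procedure that makes $O(\log\log(M/\gamma))$ adaptive measurements $\langle\phi,\mu\rangle$, with integer vectors $\phi$, and either fails or returns an item. It returns item $q$ with probability between $(1-1000\gamma)\gamma\mu_q$ and $\gamma\mu_q$.*

*Proof.* Draw independent uniform variables $U_q\in(0,1)$ and put $u_q=\mu_q\lceil1/U_q\rceil$. Call $q$ *marked* if $U_q\le\gamma\mu_q$. A marked item has $u_q\ge1/\gamma$. Since $\lceil1/U\rceil\le2/U$,

$$
\mathbb E[u_q^2;\ q\text{ unmarked}]\le4\mu_q/\gamma. \tag{1}
$$

Put $B_0=0$, $b_j=1+\lfloor B_j/4\rfloor$ and $B_{j+1}=B_j+b_j$. Initially every item is a candidate. In round $j=0,1,\dots$, give every item a fresh random sign $\tau_q$ and a fresh uniform label $\ell_q\in\{1,\dots,2^{b_j}\}$. Measure

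$$
\alpha=\sum\tau_qu_q,\qquad \beta=\sum\tau_q\ell_qu_q,
$$

where both sums run over the candidates. Fail if $\alpha=0$. Otherwise keep the candidates whose label is the integer nearest to $\beta/\alpha$.

Stop once $2^{B_{j+1}}\ge M/\gamma$. Since $B_{j+1}\ge\max\{B_j+1,\,5B_j/4\}$, this takes $O(\log\log(M/\gamma))$ rounds. If a single candidate $q$ remains, measure $\mu_q$ and return $q$ if it is marked. Otherwise fail.

Only marked items are returned, which gives the upper bound.

For the lower bound, fix $q$ and condition on a value of $U_q$ that marks it. Another item is marked with probability at most $\gamma$. Another item shares all the labels of $q$ with probability at most $\gamma$.

Let $A_j$ be the set of unmarked items whose labels agree with those of $q$ before round $j$. With the signs and labels of round $j$, put

$$
e_j=\sum_{q'\in A_j}\tau_{q'}u_{q'},\qquad e_j'=\sum_{q'\in A_j}\tau_{q'}(\ell_{q'}-\ell_q)u_{q'} .
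$$

By (1) and Chebyshev's inequality,

$$
\mathbb P(|e_j|>u_q/2)\le16\gamma\,2^{-B_j},\qquad
\mathbb P(|e_j'|\ge u_q/4)\le64\gamma\,2^{2b_j-B_j}\le256\gamma\,2^{-B_j/2}.
$$

Since $B_j\ge j$, all the bad events listed have total probability below $1000\gamma$.

Outside these events, induction shows that the candidates in round $j$ are $A_j\cup\{q\}$. Indeed, $|\beta/\alpha-\ell_q|=|e_j'|/|\tau_qu_q+e_j|<1/2$, so each round keeps the label of $q$. Hence $q$ is returned. ∎

**The class.** Fix integers $m\ge1$ and $d\ge2$. Let $V$ be the field with $2^d$ elements, identified with $d$-bit strings, and let $\mathcal Q$ be the set of polynomials over $V$ of degree at most $m$. Let $\chi_q(x)$ be the first bit of $q(x)$. For uniform $q\in\mathcal Q$, these bits at any $m+1$ or fewer distinct points are independent and fair.

A *mask* is a real polynomial $p$ of degree less than $m$. Write $|p|_1$ for the sum of the absolute values of its coefficients. Put $\eta=2^{-d}$. Choose $\Lambda\ge1$ so that the law on masks with density proportional to $e^{-\Lambda|p|_1}$ gives $\mathbb P(|p|_1>1)\le\eta$. We call this the Laplace law.

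Let $\phi_1=\dots=\phi_m=0$, and let $\phi_{m+1},\phi_{m+2},\dots$ list all integer vectors indexed by $\mathcal Q$. Choose $\kappa_i>0$ with

$$
\kappa_i\,\|\phi_i\|_\infty\,\big(2i(i+1)\big)^m\le\frac{\eta}{m\Lambda}. \tag{2}
$$

Let $X$ be the disjoint union of $V$ and $\mathbb N^+$. For a probability vector $\mu$ on $\mathcal Q$ and a mask $p$, define

$$
f_{\mu,p}(x)=\sum_q\mu_q\chi_q(x)\quad(x\in V),\qquad
f_{\mu,p}(i)=\frac\varepsilon8\big(2+p(1/i)+\kappa_i\langle\phi_i,\mu\rangle\big)\quad(i\in\mathbb N^+).
$$

Let $F$ consist of these functions with $|p|_1\le1$. It is convex and $[0,1]$-valued, and its values on $\mathbb N^+$ lie in $[0,\varepsilon/2]$.

The next lemma shows that the noise-free problem is easy.

**Lemma 8.** *$D(\varepsilon)\le m+c_\varepsilon\,d\log(dm)$, where $c_\varepsilon\ge1$ depends only on $\varepsilon$.*

*Proof.* Querying $1,\dots,m$ determines $p$. After that, each integer measurement of $\mu$ costs one query.

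Put $\gamma=\varepsilon/4000$ and run the procedure of Lemma 7 independently $J=\lceil8d/(\gamma\varepsilon)^2\rceil$ times. Since $|\mathcal Q|=2^{d(m+1)}$, the number of queries is as claimed.

For $x\in V$, let $\hat f(x)$ be the number of runs that return some $q$ with $\chi_q(x)=1$, divided by $\gamma J$. Then $f(x)-\varepsilon/4\le\mathbb E\hat f(x)\le f(x)$. Hoeffding's maximal inequality gives

$$
\mathbb E\max_{x\in V}\big(\hat f(x)-\mathbb E\hat f(x)\big)\le\frac1\gamma\sqrt{\frac{d\ln2}{2J}}\le\frac\varepsilon4 .
$$

A maximizer of $\hat f$ therefore has expected value at least $\max_Vf-\varepsilon/2\ge\sup_Xf-\varepsilon$. ∎

We now bound what a stochastic algorithm can learn. Call a seed *heavy* once it has been evaluated more than $m$ times, and *light* until then.

**Lemma 9.** *Suppose that an algorithm makes at most $N$ evaluations and has at most $k$ heavy seeds. If $\mathbb E\Delta(x_r)\le1/4$ on every simulator in $F$, then $2^k(N+1)\ge2^{d-3}$.*

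*Proof.* We may assume that $N\le2^{d-2}$ and, after relabeling, that only seeds $1,\dots,N$ are used.

For $v\in V$, define a simulator whose scenario is an independent pair $(q,p)$. The polynomial $q$ is uniform subject to $\chi_q(v)=1$. The mask $p$ has the Laplace law conditioned on $|p|_1\le1$. The sample path is $f_{\mu,p}$, where $\mu$ is the point mass at $q$.

The target equals 1 at $v$ and is at most $1/2$ elsewhere. The algorithm must therefore recommend $v$ with probability at least $1/2$.

Let $\mathbb P_v$ be the same experiment with unconditioned masks. This changes probabilities by at most $N\eta$. Let $\mathbb P_0$ be the experiment with unconditioned masks and uniform $q$. The likelihood ratio of a history under $\mathbb P_v$ against $\mathbb P_0$ is

$$
\prod_{s=1}^N2\,\mathbb P_0\big(\chi_{q_s}(v)=1\ \big|\ \text{history}\big). \tag{3}
$$

This holds because, although the points are chosen adaptively, the likelihood factors over the seeds at the points actually chosen.

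Consider a history in which $v$ has not been evaluated. A heavy seed contributes at most 2 to (3). We claim that a light seed contributes at most $e^{2\eta}$.

Let $B\subset\mathbb N^+$ be the set of auxiliary solutions evaluated on a light seed, so that $|B|\le m$. Let $r_q$ be the Lagrange polynomial with $r_q(1/i)=\kappa_i\phi_i(q)$ for $i\in B$. Since $|1/i-1/j|\ge1/(i(i+1))$ for $j\ne i$, the basis polynomial for node $1/i$ has coefficient norm at most $(2i(i+1))^m$. By (2), $|r_q|_1\le\eta/\Lambda$.

The auxiliary answers reveal exactly the values of $p+r_q$ at these nodes. Shifting by $r_q$ changes the Laplace density by a factor within $e^{\pm\eta}$. Hence the likelihood of these answers is within a factor $e^{\pm\eta}$ of a quantity that does not depend on $q$.

It follows that the posterior of $q$ is at most $e^{2\eta}$ times the uniform law on the polynomials consistent with the observed bits. At most $m$ bits have been observed, and none at $v$, so $\chi_q(v)$ is fair under that uniform law. This proves the claim.

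Let $W$ be the set of solutions evaluated or recommended. Split the event $v\in W$ according to the first time at which $v$ is proposed. Each part is determined by a history in which $v$ has not yet been evaluated. Therefore

$$
\mathbb P_v(v\in W)\le2^ke^{2\eta N}\,\mathbb P_0(v\in W)\le2^{k+1}\,\mathbb P_0(v\in W).
$$

Average over $v\in V$ and use $|W|\le N+1$:

$$
\frac12\le2^{k+1-d}(N+1)+N\eta\le2^{k+2-d}(N+1).
$$

This is the claim. ∎

*Proof of Theorem 3.* Take $d=\lfloor(T-m)/(2c_\varepsilon\log T)\rfloor$ and $c\le1/(2c_\varepsilon)$. If $d<2$, the bound in (a) is vacuous and the class $\{0\}$ will do. Otherwise use the class above. Since $dm\le T^2$, Lemma 8 gives $D(\varepsilon)\le T$.

Part (a) is Lemma 9 with $k=0$.

For part (b), every algorithm has at most $N/m$ heavy seeds. Lemma 9 then gives $N\ge md/2$ or $N+1\ge2^{d/2-3}$. For $m=\lceil T/2\rceil$ and large $T$, the second inequality implies the first. Finally $md/2\ge cT^2/\log T$ after decreasing $c$. ∎

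### A.5 Proofs of Propositions 1 and 2

Both proofs use the following form of Assouad's lemma combined with Pinsker's inequality [17, Chapter 2]. Let $\mathbb P_v$, for $v\in\{\pm1\}^d$, be laws of the data. Suppose that the relative entropy between $\mathbb P_v$ and the law with coordinate $j$ of $v$ flipped is at most $1/2$ on average over $v$ and $j$. Then, on average over $v$, every estimate of $v$ has at least $d/4$ wrong signs in expectation.

*Proof of Proposition 1.* The set $X$ spans $\mathbb R^T$, so $T$ queries determine a linear function.

Put $N'=\min\{N,Tn\}$ and $a=\frac\sigma2\sqrt{T/N'}$. For $v\in\{\pm1\}^T$, let

$$
\theta(x,s)=\langle x,av+\sigma G_s\rangle,
$$

where the $G_s$ are independent standard Gaussian vectors.

Let $u_t$ be the normalized component of query $t$ orthogonal to the earlier queries on its seed, or zero if there is no such component. At most $N'$ of the $u_t$ are nonzero. When $u_t\ne0$, the new information is an observation with conditional law $N(a\langle u_t,v\rangle,\sigma^2)$.

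Flipping $v_j$ therefore gives relative entropy $(2a^2/\sigma^2)\,\mathbb E_v\sum_tu_{t,j}^2$. Its average over $j$ is at most $2a^2N'/(T\sigma^2)=1/2$.

Each wrong sign costs $2a/\sqrt T$. For some $v$, the expected opportunity cost is thus at least $a\sqrt T/2=\sigma T/(4\sqrt{N'})$. ∎

*Proof of Proposition 2.* Let $X=\{\pm1\}^d\cup\{x_0\}$. The scenarios are a null scenario and the pairs $(j,b)\in\{1,\dots,d\}\times\{\pm1\}$. Every scenario has value $1-\delta$ at $x_0$. On the cube, the null scenario has value 1 and $f_{(j,b)}(x)=1-\mathbf 1[x_j=b]$. Let $F$ be the convex hull of these functions.

Returning $x_0$ shows that $D_0(\delta)=0$. Every member of $F$ is affine on the cube, so $D_0(0)\le d+1$.

Put $a=8\varepsilon/\delta\le1/2$. For $v\in\{\pm1\}^d$, give $(j,b)$ probability $\frac\delta{2d}(1-av_jb)$ and the null scenario probability $1-\delta$. The optimum is $v$, each wrong sign costs $\delta a/d$, and $x_0$ is no better than any point of the cube.

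Suppose that $n\le d\delta/(384\varepsilon^2)$, and reveal all $n$ scenarios to the algorithm. Flipping $v_j$ gives relative entropy

$$
n\,\frac{\delta a}{d}\ln\frac{1+a}{1-a}\ \le\ \frac{3n\delta a^2}{d}\ \le\ \frac12 .
$$

For some $v$, the expected opportunity cost is therefore at least $\delta a/4=2\varepsilon>\varepsilon$. ∎
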